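# Batch Size, Training Time and the Sharpness of Minima in High-Dimensional Random Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keskar et al. (2017) conjectured that large batches lead stochastic gradient descent (SGD) to sharp minimizers. Dai and Zhu (2018) argued that, in the diffusion model of SGD, this is a finite-time effect that disappears at equilibrium. We determine the loss, the Hessian and the escaping time of the minimizer that the diffusion occupies at time $e^{sd}$, on Gaussian landscapes of dimension $d\to\infty$. The results hold to leading order at low temperature and cover spherical spin glasses of large degree. The minimizer is typical of the Gibbs weight raised to an explicit power $\alpha\le 1$. On the standard landscapes, sharpness is proportional to the batch size below a critical value and inversely proportional to it above, so the conjecture is reversed in finite time. When the widths of the wells also fluctuate strongly and independently of the loss, the conjecture holds in finite time and the effect disappears at equilibrium.

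## 1 Introduction

Keskar et al. (2017) observed that SGD with a large batch ends at sharper minimizers than SGD with a small batch. Dai and Zhu (2018) proposed an explanation in two parts. In the *finite-time regime*, the Eyring–Kramers formula shows that a large batch takes very long to leave a minimizer, even a sharp one. In the *asymptotic regime*, the Gibbs law compares two minimizers of equal loss through their Hessian determinants, and the batch size drops out. They suggested that the second regime begins only after a time exponential in the number of parameters.

This leaves the main question unanswered. An escape formula tells us how long SGD stays at a given minimizer. It does not tell us which of exponentially many minimizers SGD occupies at time $t$. For that, one must follow the dynamics over exponentially long times, far from equilibrium.

We do this on the two random landscapes commonly used as models of deep learning: the isotropic Gaussian field (Bray and Dean, 2007; Dauphin et al., 2014) and the spherical spin glass (Choromanska et al., 2015). Our contributions are the following.

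- We compute, to leading order, the loss and all Hessian eigenvalues of the occupied minimizer as functions of batch size and time. To our knowledge, this is also the first determination of the energy of Langevin dynamics in a spherical spin glass on exponential time scales out of equilibrium.
- We show that in the finite-time regime the escaping time from the occupied minimizer is roughly the elapsed time. A larger batch therefore sits in a shallower well, and on the standard landscapes shallower wells are flatter.
- We prove the picture of Dai and Zhu on landscapes whose wells have independent random widths.
- We show that the logarithm of the time to equilibrium is linear in the dimension and, on the standard landscapes, quadratic in the batch size.

Like Dai and Zhu, we study the diffusion with isotropic noise and not the discrete algorithm.

## 2 Main results

Let $L=\mathbb E[L_n]$ be the risk. SGD with learning rate $\gamma$ and mini-batches $I_j$ of size $M$ is
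$$w_{j+1}=w_j-\frac{\gamma}{M}\sum_{n\in I_j}\nabla L_n(w_j).$$
If the sample gradients have covariance $\beta\mathbf I$, its diffusion model is
$$dW(t)=-\nabla L(W(t))\,dt+\sqrt{2/\eta}\;d\mathbf B(t),\qquad \eta=\frac{2M}{\gamma\beta}. \tag{2.1}$$
Thus $\eta$ is proportional to the batch size.

**KMNST hypothesis.** Following Dai and Zhu, we use this name for the claim of Keskar et al. that increasing $M$ leads to sharper minimizers. We control all Hessian eigenvalues at once, so it does not matter whether sharpness is measured by the determinant, the trace or the norm.

### 2.1 Stochastic differential equation on a random landscape

**Main assumptions.** Fix $\kappa\ge1$. The risk is a centered Gaussian field of one of two types.

**(E)** The parameter space is $\mathbb R^d$, and
$$\mathbb E\,L(w)L(w')=d\int e^{-a|w-w'|^2/(2d)}\,\nu(da)$$
for a probability measure $\nu$ on $[1,\kappa]$. Put $\Lambda=\int a\,\nu(da)$ and $u_{\max}=\infty$.

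**(S)** The parameter space is the sphere of radius $\sqrt d$ in $\mathbb R^{d+1}$, and
$$\mathbb E\,L(w)L(w')=d\,\xi(w\cdot w'/d),\qquad \xi(q)=\sum_{p\le j\le\kappa p}c_jq^j,$$
with $p\ge5$, $c_j\ge0$ and $\xi(1)=1$. Put $\Lambda=\xi'(1)$ and $u_{\max}=\sqrt{\log(p/4)}$. The case $\xi(q)=q^p$ is the model of Choromanska et al., in which $p$ is the number of layers.

We call $V=-L/d$ the *depth*.

Neural networks have minimizers with equal loss and very different Hessians (Dinh et al., 2017). To allow for this, we add one parameter $\theta\ge0$. Let $Z$ be an independent copy of $V$, and multiply all lengths at $w$ by $e^{\theta Z(w)}$. Gradients, Hessians and the Brownian motion in (2.1) are taken in this Riemannian metric. A well with large $Z$ is then wide. The standard models are the case $\theta=0$.

The Gibbs measure of (2.1) is $e^{bdU(w)}dw$, where $dw$ is the undistorted volume and
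$$b=\sqrt{\eta^2+\theta^2},\qquad U=\frac{\eta V+\theta Z}{b}.$$
We assume $b\ge1$. If $\theta=0$, then $b=\eta$ and $U=V$.

The process starts from a point independent of the landscape. We let $d\to\infty$ with $\eta$, $\theta$ and $\nu$ or $\xi$ fixed, and consider times $t=t_d$ such that
$$d^{-1}\log t\to s\in(0,\infty].$$
*With high probability* (w.h.p.) means with probability tending to one, jointly over the landscape and the noise. The constants $A$ and $C$ depend only on $\kappa$, and not on $\eta$, $\theta$, $s$ or $p$. Define
$$\alpha=\min\Big\{1,\ \frac{s}{b^2},\ \frac{u_{\max}}{b}\Big\}. \tag{2.2}$$

**Theorem 2.1.** *For every $\epsilon>0$, w.h.p.*
$$\alpha b-\epsilon\ \le\ U(W(t))\ \le\ \sqrt{\alpha^2b^2+Cb}.$$

The proof is in Appendix C. The two bounds differ by at most $\epsilon+C/\alpha$, while the main term is $\alpha b$. For $\theta=0$, the loss per parameter is therefore close to $-\min\{\eta,\ s/\eta,\ u_{\max}\}$.

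Let $\check w(t)$ be the limit of the gradient flow of $L$ started at $W(t)$. We call it the minimizer occupied at time $t$.

**Theorem 2.2.** *Suppose that*
$$\alpha\eta^2\ge A\,b^{3/2}. \tag{2.3}$$
*Then w.h.p. $\check w=\check w(t)$ exists, is a nondegenerate local minimizer, and satisfies*
$$|V(\check w)-\alpha\eta|\le C\sqrt b,\qquad |Z(\check w)-\alpha\theta|\le C\sqrt b.$$
*Moreover, every eigenvalue of the Hessian of $L$ at $\check w$ lies in*
$$\Lambda\,e^{-2\theta Z(\check w)}\big[\alpha\eta-C\sqrt b,\ \alpha\eta+C\sqrt b\,\big].$$

The proof is in Appendix D. Condition (2.3) keeps the errors below the main term $\alpha\eta$. In model (E) with $\theta=0$, it reads $A^2\le\eta\le(s/A)^{2/3}$. In model (S), it also requires $p$ to be large.

The exponent $\alpha$ has a simple interpretation. The numbers $\alpha\eta$ and $\alpha\theta$ are the means of $V(w)$ and $Z(w)$ when their law is tilted by $(e^{bdU(w)})^\alpha$. To leading order, SGD thus behaves as if it weighted minimizers by
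$$\Big(e^{-\eta L(\check w)}\,\big[\det\nabla^2L(\check w)\big]^{-1/2}\Big)^{\alpha}.$$
The equilibrium weight used by Dai and Zhu is the case $\alpha=1$.

Put $s_*=b\min\{b,u_{\max}\}$. The finite-time regime is $s\le s_*$, where $\alpha=s/b^2$. The asymptotic regime is $s\ge s_*$.

### 2.2 KMNST hypothesis in the finite-time regime

The next theorem gives the escaping time from the minimizer that SGD has actually found.

**Theorem 2.3.** *Suppose that (2.3) holds and $s\le s_*$. Let $t'=t'_d\ge0$ be deterministic.*

1. *If $t'\le t\,e^{-Cbd}$, then $\check w(t+t')=\check w(t)$ w.h.p.*
2. *If $t'\ge t\,e^{Cbd/\alpha}$ and $s+Cb/\alpha\le s_*$, then $\check w(t+t')\ne\check w(t)$ w.h.p.*

The proof is in Appendix E. Here $\log t\sim\alpha b^2d$. For fixed $\alpha$ and large $b$, the escaping time therefore equals $t$ on the logarithmic scale, whatever the batch size. What the batch size changes is the kind of well that has this escaping time. There are two cases.

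*Standard landscapes.* If $\theta=0$, Theorem 2.2 shows that every Hessian eigenvalue equals
$$\Lambda\Big(\frac{s}{\eta}+O(\sqrt\eta)\Big),\qquad \frac s\eta=\frac{s\gamma\beta}{2M}.$$
To leading order, doubling the batch size halves the sharpness, and training longer increases it. The KMNST hypothesis is reversed. The two-well argument misses this because it treats the barrier and the Hessian as unrelated, whereas on these landscapes they are proportional.

*Landscapes with fluctuating widths.* If $\theta$ is comparable to $\eta$, the factor $e^{-2\theta Z}$ dominates. Every eigenvalue $\lambda$ satisfies
$$\log\frac{\lambda}{\Lambda}=-\frac{2\theta^2s}{\eta^2+\theta^2}+O(b^{3/2}). \tag{2.4}$$
The main term has order $\alpha b^2$ and increases with the batch size. Here the KMNST hypothesis holds.

### 2.3 KMNST hypothesis in the asymptotic regime

**Theorem 2.4.** *Suppose that $b\le u_{\max}$.*

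1. *If $s\ge b^2$, then $V(W(t))\to\eta$, $Z(W(t))\to\theta$ and $U(W(t))\to b$ in probability.*
2. *If $s\le b^2-Cb$, then $U(W(t))\le b-1$ w.h.p.*

The proof is in Appendix C. We make two remarks.

First, the equilibrium values are reached at time $\exp\{(b^2+O(b))d\}$. This confirms the exponential dependence on $d$ suggested by Dai and Zhu. For $\theta=0$, the exponent is quadratic in $M$, although the exponent for any fixed well is linear in $M$. A larger batch crosses each barrier more slowly, and it must also find deeper wells.

Second, for $\theta=0$ and $A^2\le\eta\le u_{\max}$, the limiting sharpness is $\Lambda(\eta+O(\sqrt\eta))$, so the KMNST hypothesis holds at equilibrium. When $\theta$ is comparable to $\eta$, the main term of (2.4) is replaced by $-2\theta^2$. This does not depend on the batch size, as Dai and Zhu predicted.

## 3 Examples

The following limits are direct consequences of the theorems. In each, $d\to\infty$ is taken first.

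**A critical batch size.** In model (E), take $\theta=0$ and $\eta=x\sqrt s$ with $x>0$ fixed. As $s\to\infty$, every Hessian eigenvalue satisfies
$$\frac{\lambda}{\Lambda\sqrt s}\to\min\{x,1/x\}.$$
For a given training time, sharpness peaks near
$$M_c=\frac{\gamma\beta}{2}\sqrt{\frac{\log t}{d}}.$$
In this range, the same batch size gives the lowest loss.

**Spin glasses of large degree.** In model (S), take $\theta=0$, $\eta=x\sqrt{\log p}$ and $t=p^{\sigma d}$. As $p\to\infty$,
$$\frac{-L(W(t))}{d\sqrt{\log p}}\ \text{ and }\ \frac{\lambda}{\Lambda\sqrt{\log p}}\quad\text{both tend to}\quad\min\{x,\ \sigma/x,\ 1\}.$$
The three terms correspond to equilibrium, to trapping out of equilibrium, and to the level of the global minimum.

**Training to the same loss.** In model (E), take $\eta_i=x_i\theta$ with $x_1<x_2$, and fix $0<\ell\le x_1$. Stop run $i$ at $s_i=\ell\theta^2(1+x_i^2)/x_i$, so that $\alpha_i=\ell/x_i$. As $\theta\to\infty$, both runs reach depth $(\ell+o(1))\theta$, and their Hessian eigenvalues satisfy
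$$\frac1{\theta^2}\log\frac{\lambda^{(2)}}{\lambda^{(1)}}\to 2\ell\Big(\frac1{x_1}-\frac1{x_2}\Big)>0.$$
At the same leading-order loss, the larger batch occupies the sharper minimizer.

## 4 Related work

Jastrzębski et al. (2017) and Dai and Zhu (2018) study sharpness through the Gibbs law and, in the latter case, through escape from one well. Azizian et al. (2024, 2025) give large-deviation descriptions of discrete SGD on a fixed landscape in fixed dimension. Recent work studies other selection mechanisms: landscape-dependent noise with transient freezing (Yang et al., 2026), anisotropic label noise (Xu et al., 2026), and the edge of stability (Liao et al., 2026). Those mechanisms are absent from (2.1). Our question is how the diffusion selects among exponentially many wells.

The relation between depth and curvature at critical points of Gaussian fields is known (Bray and Dean, 2007; Auffinger et al., 2013). The prediction that a glassy system occupies a trap whose lifetime equals its age comes from trap models (Bouchaud, 1992; Monthus and Bouchaud, 1996). So does the prediction of an equilibration exponent quadratic in the inverse temperature. Our contribution is to prove these predictions for a diffusion on a smooth correlated landscape. The closest rigorous results differ from ours as follows.

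- For spherical spin glasses, Ben Arous et al. (2006), Sellke (2024) and Huang and Sellke (2025) describe Langevin dynamics on dimension-free time scales. The threshold depth found there for pure models is of order one in our units. We follow the dynamics far beyond it.
- Gheissari and Jagannath (2019) and Ben Arous and Jagannath (2024) prove exponentially slow mixing and metastability. These results do not locate, at a given exponential time, a process started independently of the landscape.
- Aging on exponential time scales is proved for random hopping dynamics (Ben Arous et al., 2008), whose sequence of jumps ignores the landscape. It is also proved for Metropolis dynamics with independent energies (Černý and Wassmer, 2017; Gayrard, 2019). Those limit theorems are finer than Theorem 2.3, but neither simplification is available here.

Lemma B.1 is a continuous relative of the path arguments of Fontes et al. (1998) and Mathieu (2000), which bound relaxation and equilibration times. We use it to bound a resolvent at an arbitrary time scale. That one bound shows both that shallow wells have emptied and that deeper wells have not yet been found. The tree construction in Lemma A.2 is adapted from Ráth (2015).

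## 5 Conclusion

On high-dimensional Gaussian landscapes, the SGD diffusion at time $e^{sd}$ occupies a minimizer typical of the Gibbs weight raised to the power (2.2). In the finite-time regime, a larger batch lowers this power and so finds wells that are both shallower and narrower. Whether they are sharper depends on which of the two effects dominates.

Our errors are small only when $b$ is large, and on the sphere only when $p$ is also large. We do not determine the sharpness for very large batches that violate (2.3), which for $\theta=0$ means $\eta\gtrsim s^{2/3}$. Nor do we identify the order-one correction to the depth. The proofs use reversibility, so discrete SGD and anisotropic gradient noise remain open.

# Appendix

## A Gaussian estimates

Rescale by $x=w/\sqrt d$ in (E) and by $x=w\sqrt{p/d}$ in (S). The parameter space becomes $\mathbb X=\mathbb R^d$, or the $d$-sphere of radius $\sqrt p$. Throughout the appendices, distances, balls and derivatives refer to the *undistorted* metric of $\mathbb X$. Balls are closed. The constants $C,C_0,C_1,K,c_0,r_0$ depend only on $\kappa$. Terms $o(\cdot)$ and constants $c>0$ may depend on all fixed parameters.

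Put $Y=(\theta V-\eta Z)/b$. Then $U$ and $Y$ are independent copies of $V$, and
$$V=\frac{\eta U+\theta Y}{b},\qquad Z=\frac{\theta U-\eta Y}{b}. \tag{A.1}$$
Their covariance is $k(x,y)/d$. As a function of the distance $r$, it is given by $k(r)=\int e^{-ar^2/2}\nu(da)$ or $k(r)=\xi(\cos(r/\sqrt p))$. Hence $\lambda_0:=-k''(0)\in[1,\kappa]$, and
$$0\le k(r)\le e^{-r^2/2}\quad\text{for } r\le r_{\mathbb X}, \tag{A.2}$$
where $r_{\mathbb X}=\infty$ in (E) and $r_{\mathbb X}=\pi\sqrt p/2$ in (S).

The function $k(r)$ is the characteristic function of a mixture of Gaussians, or of a mixture of sums of $j$ random signs divided by $\sqrt p$. These laws have sixth moment at most $C$. So derivatives of $U$ of order at most three along unit-speed geodesics have variance at most $C/d$. By polarization and the Ricci identity, the same holds for all covariant derivatives of order at most three evaluated on unit vectors.

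By Cauchy–Schwarz, the corresponding derivatives of $k(x,\cdot)=d\,\mathbb E[U(x)U(\cdot)]$ are bounded by $C$. In particular,
$$\|\nabla_y^2k(x,y)+\lambda_0\mathbf I\|\le C\operatorname{dist}(x,y). \tag{A.3}$$

Fix a maximal $1$-separated subset of $\mathbb X$, and call the unit balls around its points *net balls*. They cover $\mathbb X$. By volume comparison, a ball of radius $r$ contains at most $(2r+1)^d$ of their centers.

We use two standard results (Adler and Taylor, 2007, Chapter 2). Let $\Gamma$ be the supremum of a continuous centered Gaussian process on a compact set.

- *Borell–TIS.* If all variances are at most $\sigma^2$, then $\mathbb P(\Gamma\ge\mathbb E\Gamma+v)\le e^{-v^2/(2\sigma^2)}$ for $v\ge0$.
- *Sudakov–Fernique.* $\mathbb E\Gamma$ does not decrease if the process is replaced by one whose increments have larger variances.

Let $R_x=U-U(x)k(x,\cdot)$. The pair $(R_x,Y)$ is independent of $U(x)$. Write $|f|_y=\max\{|f(y)|,|\nabla f(y)|,\|\nabla^2f(y)\|\}$, and define
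$$N(x,y)=c_0\max\{|R_x|_y,|Y|_y\},\qquad \Psi(x,y)=\sqrt{U(x)^2+N(x,y)^2}.$$
The variable $N(x,y)$ is a supremum of linear functionals of $(R_x,Y)$. Choose $c_0>0$ so that each has variance at most $1/d$.

**Lemma A.1.** *There is $C_0$ such that, for all unit balls $B,B'$ and all $v\ge0$,*
$$\mathbb E\sup_{B\times B'}\Psi\le C_0,\qquad \mathbb P\Big(\sup_{B\times B'}\Psi\ge C_0+v\Big)\le e^{-dv^2/2}.$$

*Proof.* For $j\le2$, consider $\nabla^jU(y)[e,\dots,e]$, indexed by $y\in B$ and unit tangent vectors $e$ at $y$, both viewed in the ambient space. Parallel transport over a distance $r$ moves $e$ by at most $r$. The increments therefore have standard deviation at most $Cd^{-1/2}(|y-y'|+|e-e'|)$.

Compare this process with $Cd^{-1/2}(\zeta\cdot y+\zeta'\cdot e)$, where $\zeta,\zeta'$ are independent standard Gaussian vectors. Sudakov–Fernique gives $\mathbb E\sup_{y\in B}|U|_y\le C$, and likewise for $Y$. Since $\Psi(x,y)\le C(|U(x)|+|U|_y+|Y|_y)$, the first claim follows.

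Next, $\Psi(x,y)$ is the supremum of $a_1U(x)+a_2\ell$ over $a_1^2+a_2^2\le1$ and over the functionals $\ell$ defining $N(x,y)$. By independence, these variables have variance at most $1/d$. Borell–TIS gives the second claim. ∎

Put $K=C_0+6$. A *cluster* is a connected component of $\{U>K\}$.

**Lemma A.2.** *For $x\in\mathbb X$ and $n\ge1$, the probability that $x$ lies in a cluster of diameter at least $8^{n+1}$ is at most $e^{-d2^n}$.*

*Proof.* We may assume $8^{n+1}\le 2r_{\mathbb X}$, since otherwise the event is empty. Suppose that it occurs. By connectedness, each point of the cluster has a point of the cluster at any prescribed distance up to $8^n$.

Start with $x$. For $j=n,n-1,\dots,1$, keep every current point and add for each a point of the cluster at distance $8^j$ from it. This gives $2^n$ points. Two points whose lines of descent split at stage $j$ are at distance between $\frac57 8^j$ and $\frac97 8^j$. Each point has $2^{j-1}$ such partners.

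Cover each point by a net ball, using a fixed one for $x$. Points of two balls that split at stage $j$ are at distance at least $8^j/5$ and at most $2\cdot8^n\le r_{\mathbb X}$. A ball added at stage $j$ has at most $(2\cdot8^j+5)^d\le8^{(j+1)d}$ possible positions given its parent. The number of possible families $(B_i)$ is thus at most
$$\prod_{j=1}^n8^{(j+1)d2^{n-j}}\le e^{7d2^n}.$$

Fix one family. For any $y_i\in B_i$, (A.2) gives
$$\operatorname{Var}\sum_iU(y_i)\le\frac{2^n}{d}\Big(1+\sum_{j\ge1}2^{j-1}e^{-64^j/50}\Big)\le\frac{2^{n+1}}{d}.$$
Also $\mathbb E\sum_i\sup_{B_i}U\le C_02^n$. By Borell–TIS, this sum exceeds $K2^n$ with probability at most $e^{-9d2^n}$. A union bound finishes the proof. ∎

For $v\ge K$, put $r(v)=64v^6$. Call a cluster *$v$-exceptional* if its diameter is at least $r(v)$, or if it contains a point $x$ with $\Psi(x,y)\ge v$ for some $y\in B(x,r(v))$. Let $\mathcal C_v$ be the union of these clusters. Any cluster containing a point with $U\ge v$ is $v$-exceptional.

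**Lemma A.3.** *For every $z\in\mathbb X$ and $v\ge K$, $\ \mathbb P(z\in\mathcal C_v)\le e^{-d(v^2/2-Cv)}$.*

*Proof.* Lemma A.2 with $v^2\le2^n<2v^2$ bounds the probability of a large diameter by $e^{-dv^2}$. Otherwise, both $x$ and $y$ lie in $B(z,2r(v))$. By Lemma A.1, the probability that such a pair exists is at most $(4r(v)+3)^{2d}e^{-d(v-C_0)^2/2}$. ∎

## B Estimates for the diffusion

In the rescaled coordinates, the generator of (2.1) is $1/(\eta d)$ or $p/(\eta d)$ times
$$\mathcal Ag=e^{-bdU}\,\nabla\cdot\big(e^{bdU-2\theta Z}\nabla g\big).$$
This factor changes neither $s$ nor ratios of times. We therefore study the process $X_t$ generated by $\mathcal A$.

The law of the fields and the events in our theorems are invariant under isometries. So we may take $X_0$ uniform on a domain $D$, independently of the fields. In (S), let $D=\mathbb X$.

In (E), for fixed $d$, the fields and their gradients are almost surely $O(\sqrt{\log|x|})$ at infinity, by Borell–TIS and Borel–Cantelli. Hence the process does not explode. Let $D$ be a ball so large that w.h.p. the path stays at distance more than $d$ from $\partial D$ up to the last time considered. We may then replace the process by the one reflected at $\partial D$.

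Write $dx$ and $|\cdot|$ for the uniform *probability* measure on $D$, and put
$$m(dx)=e^{bdU(x)}dx,\qquad \mathcal E(g)=\int_D e^{-2\theta Z}|\nabla g|^2\,dm.$$
Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ applied to functions refer to $L^2(m)$. The semigroup $P_t$ is self-adjoint, with Dirichlet form $\mathcal E$ on $H^1(D)$. Set
$$u=\alpha b,\qquad \tau=e^{bud},\qquad F(v)=bv-v^2/2.$$

**Lemma B.1.** *There is a set $G\subset D$, determined by the fields, with $\mathbb E|G|\to1$ and such that w.h.p., for all $g\in H^1(D)$,*
$$\Big(\int_Gg\,dx\Big)^2\le Q\,\big(\mathcal E(g)+\tau^{-1}\|g\|^2\big),\qquad Q=e^{du^2/2+o(d)}.$$

*Proof.* Fix $\delta\in(0,u)$, and let $T=\{u-\delta\le U\le u\}$ be the set of targets. Put $\pi_0=\mathbb P(y\in T)$, so that $\pi_0\ge e^{-du^2/2}$ for large $d$. Let $\omega_x$ be the uniform probability measure on $B(x,d)$ in (E), and on $\mathbb X$ in (S).

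*Step 1: $\omega_x(T)/\pi_0\to1$ in probability.* The density of two standard Gaussians with correlation $k$, divided by the product of their densities, is
$$(1-k^2)^{-1/2}\exp\Big(\frac{k\,z_1z_2}{1+k}-\frac{k^2(z_1-z_2)^2}{2(1-k^2)}\Big).$$
With $k=k(y,y')$ and $k_+=\max\{k,0\}$, this gives
$$\mathbb P(y,y'\in T)\le\pi_0^2\,(1-k^2)^{-1/2}\exp\Big(\frac{du^2k_+}{1+k_+}\Big).$$

In (E), the right side is $(1+o(1))\pi_0^2$ for pairs at distance at least $\sqrt d$. The other pairs have $\omega_x^{\otimes2}$-measure at most $d^{-d/2}=o(\pi_0^2)$.

In (S), the overlap $q=y\cdot y'/p$ has density $a_d(1-q^2)^{(d-2)/2}$, with $a_d\sim\sqrt{d/(2\pi)}$. Since $|k|\le|q|^p$, we have $k_+/(1+k_+)\le|q|^{p/2}/2$. Therefore
$$\frac{\mathbb E\,\omega_x(T)^2}{\pi_0^2}\le a_d\int_{-1}^1(1-q^2)^{(d-3)/2}e^{du^2|q|^{p/2}/2}\,dq.$$
Now $-\log(1-q^2)\ge H|q|^{p/2}$, where $H=\sum_{1\le j\le p/4}1/j>\log(p/4)\ge u^2$. So the integrand is at most $(1-q^2)^{cd}$ for large $d$. After the substitution $q=z/\sqrt d$, it tends to $e^{-z^2/2}$, because $p>4$. By dominated convergence, the bound tends to one.

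In both models, Chebyshev's inequality completes Step 1.

*Step 2: most targets can be reached without crossing a barrier.* Call $y\in T$ *accessible* from $x$ if $U\ge-\delta$ and $Z\le\sqrt d$ on the shortest geodesic from $x$ to $y$. For large $d$ and $y$ in the support of $\omega_x$, this geodesic has length at most $d$.

On it, write $U=U(y)k(y,\cdot)+R_y$. For $y\in T$, the first term is nonnegative in (E). In (S), it is at least $-\delta/2$ unless $x\cdot y/p<-\delta/(2u)$, which holds for a vanishing fraction of $y$.

On a geodesic piece of length one, $\mathbb E\sup|R_y|\le C/\sqrt d$, as one sees by integrating the derivative. Borell–TIS and a union bound over the pieces show that $R_y\ge-\delta/2$ on the whole geodesic with probability $1-o(1)$. This event is independent of $\{y\in T\}$. In the same way, $Z>\sqrt d$ somewhere on the geodesic with probability at most $e^{-cd^2}=o(\pi_0)$.

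Thus the inaccessible targets have expected $\omega_x$-measure $o(\pi_0)$. Let $G$ be the set of $x\in D$ whose accessible targets have $\omega_x$-measure at least $\pi_0/2$. In (E), require also that $B(x,d)\subset D$. Then $\mathbb E|G|\to1$.

*Step 3: integration along geodesics.* Let $z_r$, $0\le r\le1$, parametrize the geodesic from $x$ to $y$ at constant speed. For smooth $g$,
$$|g(x)|\le|g(y)|+d\int_0^1|\nabla g(z_r)|\,dr.$$
For each $r$, the image of $\mathbf 1_G(x)\,dx\,\omega_x(dy)$ under $(x,y)\mapsto z_r$ is at most $dx$. This follows from translation invariance in (E) and rotation invariance in (S). In particular, the accessible pairs have measure at most $|T\cap D|$.

Integrating over those pairs and applying Cauchy–Schwarz gives
$$\int_G|g|\,dx\le\frac{2|T\cap D|^{1/2}}{\pi_0}\Big[\Big(\int_Tg^2dx\Big)^{1/2}+d\Big(\int_{\{U\ge-\delta,\ Z\le\sqrt d\}}|\nabla g|^2dx\Big)^{1/2}\Big].$$
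The two integrals are at most $e^{bd\delta}\tau^{-1}\|g\|^2$ and $e^{bd\delta+2\theta\sqrt d}\mathcal E(g)$, respectively. By Markov's inequality, $|T\cap D|\le d\pi_0$ w.h.p.

The claimed inequality follows with $Q=8d^3e^{du^2/2+bd\delta+2\theta\sqrt d}$, and it extends to $H^1(D)$ by density. Finally, let $\delta\to0$ sufficiently slowly with $d$. ∎

Put $h=\mathbf 1_Ge^{-bdU}$. We have $X_0\in G$ w.h.p., and reversibility gives
$$\mathbb E\big[\mathbf 1_G(X_0)f(X_t)\mid V,Z\big]=\langle P_th,f\rangle. \tag{B.1}$$

**Lemma B.2.** *W.h.p., for all $g\in H^1(D)$,*
$$\|P_th\|^2\le e^{-dF(u)+o(d)}, \tag{B.2}$$
$$\langle P_th-h,g\rangle^2\le Q\,(1+t/\tau)\,\mathcal E(g). \tag{B.3}$$

*Proof.* Let $\mu$ be the spectral measure of $h$ for $-\mathcal A$. Lemma B.1 with $g=(\tau^{-1}-\mathcal A)^{-1}h$ gives
$$\int(\lambda+\tau^{-1})^{-1}\mu(d\lambda)\le Q.$$
Since $(\lambda+\tau^{-1})e^{-2\lambda t}\le t^{-1}+\tau^{-1}$, we get $\|P_th\|^2\le Q(t^{-1}+\tau^{-1})$. This proves (B.2), because $s\ge bu$.

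By Cauchy–Schwarz, the left side of (B.3) is at most $\mathcal E(g)\int\lambda^{-1}(1-e^{-\lambda t})^2\mu(d\lambda)$. Since $(1-e^{-\lambda t})^2\le\min\{1,\lambda t\}$, the integrand is at most $(1+t/\tau)(\lambda+\tau^{-1})^{-1}$. ∎

For $v\ge K$, define $\varphi_v=\min\{U-K,1\}\,\mathbf 1_{\mathcal C_v}$.

**Lemma B.3.** *For fixed $v\ge K$, w.h.p.*
$$\mathcal E(\varphi_v)\le\exp\big\{d\,[(K+1)b-v^2/2+Cv]+o(d)\big\}.$$

*Proof.* The function $\varphi_v$ is Lipschitz on $D$, since $U=K$ on the boundary of each cluster. Almost everywhere, its gradient equals $\nabla U$ on $\mathcal C_v\cap\{U<K+1\}$ and vanishes elsewhere. Hence, for any fixed $z$,
$$\mathbb E\,\mathcal E(\varphi_v)\le e^{(K+1)bd}\;\mathbb E\big[e^{-2\theta Z(z)}|\nabla U(z)|^2\,\mathbf 1_{z\in\mathcal C_v}\big].$$
The event that $|\nabla U(z)|>\sqrt d$ or $Z(z)<-\sqrt d$ contributes at most $e^{-cd^2}$ to the last expectation. Its complement contributes at most $d\,e^{2\theta\sqrt d}\,\mathbb P(z\in\mathcal C_v)$. Apply Lemma A.3 and Markov's inequality. ∎

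## C Proof of Theorems 2.1 and 2.4

Let $v_1=\sqrt{u^2+C_1b}$, where $C_1\ge(K+1)^2$ is chosen below. Since $U(x)\le\Psi(x,x)$ and $v_1\ge K+1$, Theorem 2.1 follows from the next lemma.

**Lemma C.1.** *For every $\epsilon>0$, w.h.p. the point $x=X_t$ has the following properties.*

1. *$U(x)\ge u-\epsilon$.*
2. *If $U(x)\ge K+1$, then $\Psi(x,y)\le v_1$ for all $y\in B(x,1)$.*
3. *If $U(x)\ge K+1$ and $s\le s_*$, then $x\notin\mathcal C_{v_1}$.*

*Proof.* Let $\mathcal B\subset D$ be determined by the fields. By (B.1), (B.2), Cauchy–Schwarz and Markov's inequality,
$$\mathbb E\,m(\mathcal B)\le e^{d(F(u)-c)}\ \text{ for some } c>0\quad\Longrightarrow\quad X_t\notin\mathcal B\ \text{ w.h.p.} \tag{C.1}$$
The weight $e^{bdU(z)}$ has mean $e^{db^2/2}$. Tilting by it gives $U(z)$ the law $\mathcal N(b,1/d)$ and leaves the law of $(R_z,Y)$ unchanged. Hence $\mathbb E\,m(U\le v)\le e^{dF(v)}$ for $v\le b$. The function $F$ is strictly increasing on $(-\infty,b]$ and $u\le b$, so (C.1) proves part 1.

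For the other parts, we distinguish which term attains the minimum in (2.2).

*Case $u=s/b$.* This is the case $s\le s_*$, and $t/\tau=e^{o(d)}$. We have $\langle h,\varphi_{v_1}\rangle\le|\{U>K\}\cap D|\to0$ in probability. By (B.3) and Lemma B.3, w.h.p.
$$\langle P_th-h,\varphi_{v_1}\rangle^2\le\exp\big\{d\,[(K+1)b-C_1b/2+Cv_1]+o(d)\big\}.$$
Since $v_1\le(1+\sqrt{C_1})b$, the bracket is negative for large $C_1$. By (B.1), $\varphi_{v_1}(X_t)\to0$ in probability. This proves part 3, which implies part 2.

*Case $u=b$.* Here $F(u)=b^2/2$. By the description of the tilted law and Lemma A.1, (C.1) applies to each of the sets
$$\{U>b+\epsilon\},\qquad\{|Y|>\epsilon\},\qquad\Big\{z:\sup_{y\in B(z,1)}N(z,y)>C_0+1\Big\}. \tag{C.2}$$
So w.h.p. $\Psi(x,y)^2\le(b+1)^2+(C_0+1)^2\le v_1^2$ on $B(x,1)$, if $C_1$ is large.

*Case $u=u_{\max}$.* We are in model (S). The pairs of points at distance at most one are covered by at most $(49\sqrt p)^d$ pairs of net balls. By Lemma A.1, w.h.p. all such pairs satisfy
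$$\Psi\le C_0+\sqrt{\log p+8}\le u+C.$$
Since $u\le b$, this is at most $v_1$ for large $C_1$. ∎

*Proof of Theorem 2.4.* If $s\ge b^2$, then $u=b$. Part 1 of Lemma C.1 and (C.2) give $U(X_t)\to b$ and $Y(X_t)\to0$. Now use (A.1).

If $0<s\le b^2-Cb$, then $b>C$ and $u^2\le(b-C)^2\le b^2-Cb$. For $C\ge C_1+2$, this gives $v_1\le b-1$. ∎

## D Proof of Theorem 2.2

Put $\epsilon_0=\sqrt b/(\alpha\eta)$. Condition (2.3) gives
$$\epsilon_0\le\frac{\eta}{Ab}\le\frac1A,\qquad u\ge\alpha\eta\ge A\sqrt b. \tag{D.1}$$
Take $A\ge K+2$ and let $x=X_t$. By Lemma C.1, w.h.p. $u-1\le U(x)\le v_1$ and, for $y\in B(x,1)$,
$$N(x,y)^2\le v_1^2-(u-1)^2\le(C_1+2)b. \tag{D.2}$$
Together with (A.1), this describes the landscape on $B(x,1)$:
$$|U-u\,k(x,\cdot)|_y+|V-\alpha\eta\,k(x,\cdot)|_y+|Z-\alpha\theta\,k(x,\cdot)|_y\le C\sqrt b. \tag{D.3}$$

By (A.3), there is $r_0\in(0,1]$ such that $k(x,\cdot)\ge\frac12$ and $\nabla^2k(x,\cdot)\preceq-\frac34\mathbf I$ on $B(x,r_0)$. For large $A$, (D.3) gives $\nabla^2V\preceq-\frac12\alpha\eta\,\mathbf I$ on this geodesically convex ball. It also gives $|\nabla V(x)|\le C\sqrt b$. At distance $r\le r_0$ from $x$, therefore,
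$$V(y)\le V(x)+C\sqrt b\,r-\alpha\eta\,r^2/4.$$

The depth $V$ increases along the gradient flow of $L$. So the flow from $x$ stays in $B(x,4C\epsilon_0)$, which lies in $B(x,r_0/2)$ for large $A$. By strict concavity, it converges to the unique critical point $\check x$ of $V$ in $B(x,r_0)$. The distortion of the metric changes only the speed of this flow.

We have $1-k(x,\check x)\le C\epsilon_0^2$. By (D.1), both $\alpha\eta\epsilon_0^2$ and $\alpha\theta\epsilon_0^2=\sqrt b\,\theta\epsilon_0/\eta$ are at most $\sqrt b$. Thus (D.3) gives the bounds on $V(\check x)$ and $Z(\check x)$. With (A.3), it also gives
$$\|\nabla^2V(\check x)+\lambda_0\alpha\eta\,\mathbf I\|\le C\sqrt b.$$
Returning from $V$ and $x$ to $L$ and $w$ multiplies the Hessian by $-\Lambda/\lambda_0$. At a critical point, the distortion multiplies its eigenvalues by $e^{-2\theta Z(\check x)}$. ∎

## E Proof of Theorem 2.3

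Write $x=X_t$ and $y=X_{t+t'}$. By Lemma C.1 and (D.1), w.h.p. $x$ lies in a cluster that is not $v_1$-exceptional.

*Part 1.* We first show that $y$ lies in the same cluster. Let $\varphi^{(i)}$ be the restrictions of $\varphi_{u-1}$ to the individual clusters, extended by zero. Define
$$\psi(z)=\mathbf 1_{U(z)\ge u-1}\;\mathbb P_z\big(X_{t'}\text{ is outside the cluster of }z\big),$$
where $\mathbb P_z$ is the law of the process started at $z$, given the fields.

If $U(z)\ge u-1\ge K+1$, the function $\varphi^{(i)}$ of the cluster of $z$ equals one at $z$ and vanishes outside that cluster. Since $\psi^2\le\psi$,
$$\|\psi\|^2\le\sum_i\int\mathbb E_z\big(\varphi^{(i)}(X_{t'})-\varphi^{(i)}(z)\big)^2\,m(dz)=2\sum_i\langle\varphi^{(i)},(I-P_{t'})\varphi^{(i)}\rangle\le2t'\,\mathcal E(\varphi_{u-1}).$$
By (B.2) and Lemma B.3, and since $s=bu$ and $u\le b$,
$$\langle P_th,\psi\rangle^2\le t'\exp\big\{d\,[-s+(K+2+C)b]+o(d)\big\}.$$
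This tends to zero if the constant in part 1 is large enough. So $x$ and $y$ lie in the same cluster w.h.p.

That cluster is not $v_1$-exceptional, so $\operatorname{dist}(x,y)<r(v_1)$ and $\Psi(x,y)<v_1$. As in (D.2), $|R_x(y)|\le C\sqrt b$. The time $t+t'$ has the same exponent $s$, so $U(y)\ge u-1$ w.h.p. Hence
$$k(x,y)=\frac{U(y)-R_x(y)}{U(x)}\ge\frac{u-1-C\sqrt b}{v_1}\ge1-\frac CA.$$

In (S), (D.1) gives $\log p\ge A^2$ and, for large $A$, $v_1\le2\sqrt{\log p}$. Thus $r(v_1)\le r_{\mathbb X}$ for large $A$. In both models, (A.2) now gives $\operatorname{dist}(x,y)\le r_0/2$.

By Appendix D at time $t+t'$, the flow from $y$ converges to a critical point in $B(y,r_0/2)\subset B(x,r_0)$. The only critical point there is $\check x$.

*Part 2.* Passing to subsequences, we may assume that $d^{-1}\log(t+t')$ converges in $(0,\infty]$. Condition (2.3) still holds at time $t+t'$, because $\alpha$ is nondecreasing in $s$.

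Take the constant in part 2 to be at least $C_1+2$. The value of $u$ at time $t+t'$ is then at least $u+(C_1+2)/\alpha$, whereas $v_1\le u+C_1/(2\alpha)$. By Theorem 2.1, $U(y)>v_1$ w.h.p. So $y$ is outside the cluster of $x$.

By (D.3), $U\ge u/2-C\sqrt b>K$ on $B(x,r_0)$, so this ball lies in the cluster of $x$. Hence $\operatorname{dist}(x,y)>r_0$. The minimizers occupied at the two times are within $r_0/2$ of $x$ and $y$, respectively, and so they differ. ∎
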